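\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Least-squares Moving-horizon Estimation for Nonlinear Systems:\\
From Convexity to Topological Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small gradient certifies a moving-horizon estimate if the cost is convex. We determine when this happens for the unconstrained least-squares cost of an $n$-dimensional discrete-time system with additive disturbances, and we relate the number of local minima to the dynamics when it does not. (i) For $C^1$ systems, any weights, and any horizon $N>n$, the cost is convex for all data, or has only optimal stationary points for all data, if and only if the output is generated by an affine subsystem. (ii) For $C^2$ systems and the cost without estimated disturbances, the absence of nonglobal local minima for all data at one horizon $N>n(n+3)/2$ forces an exact immersion into an affine system of dimension at most $n(n+3)/2$. If there is no finite-dimensional immersion, the worst-case number of local minima grows at least linearly with $N$. (iii) For $C^\infty$ exponentially detectable systems and the same cost without discount, the worst-case number of local minima near a compact invariant set grows at an exponential rate equal to the topological entropy of the set. Here exponentially shallow minima are discarded, the data have norm at most $N$, and no hyperbolicity is assumed. Under a hyperbolic ergodic measure of positive entropy, exponentially many minima occur for almost every noise-free trajectory. On uniformly hyperbolic sets this remains true with estimated disturbances, for a fixed large disturbance weight and a fixed discount factor close to one.
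\end{abstract}

\section{Introduction}

We study the optimization problem that a least-squares moving-horizon estimator has to solve at each time instant. Alessandri \cite{Ale25} proved that the solver may be stopped at a small gradient, with only a prescribed offset in the error bound, provided that the cost is convex. He also suggested that convexity is not confined to linear models \cite[Remark 3]{Ale25}. We ask which systems have a convex cost, which have no nonglobal local minima, and how many local minima the others have.

The robust stability of moving-horizon estimators rests on incremental input/output-to-state stability \cite{SW97,ART21}, whose uniform exponential form is abbreviated as i-UEIOSS. The general guarantees in \cite{KM23,SMKZM23} require global, or nearly global, minimization. This requirement has been relaxed through convexity or restrictions on the nonlinearity \cite{AG17,Ale25}, through an auxiliary observer \cite{SM23}, and by working near the true trajectory \cite{FS21}. All of these are sufficient conditions.

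In the opposite direction, multiple minima are a known feature of static nonlinear regression \cite{Dem00}. For chaotic models, their proliferation with the window length has long been observed in statistics and data assimilation \cite{Ber91,PVT96}, and exponentially growing bounds on the derivatives of the cost are derived in \cite{RTUSA20}. We are not aware of earlier theorems that characterize the systems with few local minima or that identify the growth rate of their number.

Our results are the following. They concern unconstrained problems with additive disturbances.

\begin{itemize}
\item For $C^1$ systems and arbitrary fixed weights, convexity, quasiconvexity, optimality of all stationary points, and uniqueness of the minimizer are equivalent when required for all data. For $N>n$ they hold exactly when the output comes from an affine subsystem (Theorem \ref{th:convex}).
\item For $C^2$ systems and the cost without estimated disturbances, a bound on the number of nondegenerate local minima that is uniform in the data and the horizon forces a finite-dimensional linear (Koopman) representation of the output. The converse holds for polynomial and other definable systems (Theorem \ref{th:immersion}).
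\item For $C^\infty$ i-UEIOSS systems and the same cost without discount, topological entropy is the growth rate of the worst-case number of local minima, counted as in Definition \ref{def:count} for data of norm at most $N$ (Theorem \ref{th:entropy}). This is the main result. It holds in every dimension and without hyperbolicity.
\item With hyperbolicity and positive entropy, no noise is needed. In particular, for an injective $C^3$ i-UEIOSS system with a horseshoe, the cost of \cite{Ale25} has exponentially many local minimizers with a wrong current state, for exact data and a fixed tuning with large disturbance weight and weak discount (Theorem \ref{th:full}).
\end{itemize}

Several ideas are borrowed. Theorem \ref{th:convex} uses the conjugate-function argument for Chebyshev sets \cite{Asp69}. Theorem \ref{th:immersion} iterates the argument behind Kuiper's bound on the codimension of tight immersions \cite{Kui70} (see also \cite{Ban70}), which is the source of the number $n(n+3)/2$. The selection of orbits with nearby endpoints follows Katok \cite{Kat80}. Discarding shallow minima is analogous to discarding short bars in the barcode entropy of \cite{CGG24}.

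Sections \ref{sec:convex}, \ref{sec:few}, and \ref{sec:many} deal with convex costs, costs with few minima, and costs with exponentially many minima, respectively. Section \ref{sec:cases} contains analytical case studies and Section \ref{sec:concl} concludes.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|p|_W^2:=p^\top Wp$, $a\wedge b:=\min(a,b)$, and $y_i^j:=(y_i,\ldots,y_j)$. The $i$-th iterate of $f$ is $f^i$. A local minimizer is nondegenerate if the Hessian there is positive definite.

\section{Moving-horizon Estimation with a Convex Cost}
\label{sec:convex}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad x_t\in\R^n,\ y_t\in\R^m .
\end{equation}
We label the current window by $0,\ldots,N$. The {\em data} are $z:=(\bar x,y_0^{N-1})$, where $\bar x$ is the prediction of the first state. The decision variable is $\xi:=(\hat x_0,\hat w_0^{N-1})$, and $\hat x_{i+1}=f(\hat x_i)+\hat w_i$. The cost of \cite{Ale25} is
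\begin{equation}\label{eq:cost}
J_z(\xi):=\mu\,\eta^N|\hat x_0-\bar x|^2+\sum_{i=0}^{N-1}\nu_i\,|y_i-h(\hat x_i)|^2+\sum_{i=0}^{N-1}\omega_i\,|\hat w_i|^2 ,
\end{equation}
where $\nu_i:=\nu\eta^{N-1-i}$, $\omega_i:=\omega\eta^{N-1-i}$, and $\mu,\nu,\omega>0$. The estimate of the current state is $\hat x_N$. We allow $\eta\in(0,1]$. We also allow $\omega=\infty$, meaning that $\hat w_i=0$, $\xi=\hat x_0$, and the last sum is absent. With $\eta=1$ this is the cost of \cite{ABB08,AG17} and of strong-constraint data assimilation. Let
\[
\Phi(\xi):=\big(\hat x_0,h(\hat x_0),\ldots,h(\hat x_{N-1})\big).
\]
Then $J_z(\xi)=|\Phi(\xi)-z|_W^2+\sum_i\omega_i|\hat w_i|^2$ with $W$ diagonal and positive. The cost is coercive, so global minimizers exist if $f$ and $h$ are continuous.

\begin{definition}\label{def:affine}
{\em System \eqref{eq:sys} has an affine output subsystem if there are matrices $T,A,C$ and vectors $b,c$ such that $Tf(x)=ATx+b$ and $h(x)=CTx+c$ for all $x$.}
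\end{definition}

In such a system the nonlinearities act only on states that never influence the output.

\begin{theorem}\label{th:convex}
{\em Let $f,h$ be $C^1$. Fix $N\ge1$, $\mu,\nu>0$, $\omega\in(0,\infty]$, and $\eta\in(0,1]$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Phi$ is affine;
\item[(ii)] $J_z$ is convex for every $z$;
\item[(iii)] $J_z$ is quasiconvex for every $z$;
\item[(iv)] for every $z$, every stationary point of $J_z$ is a global minimizer;
\item[(v)] $J_z$ has a unique global minimizer for every $z$;
\item[(vi)] a global minimizer $\xi(z)$ can be chosen continuously in $z\in\R^{n+mN}$.
\end{itemize}
If $N>n$, they hold if and only if \eqref{eq:sys} has an affine output subsystem.}
\end{theorem}

\pf Under (i), $J_z$ is a strongly convex quadratic function, and (ii)--(vi) follow. Clearly (ii) implies (iii). Moreover, (v) implies (vi), since the minimizer is locally bounded in $z$ and has a closed graph. We show that each of (iii), (iv), (vi) implies (i), using
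\begin{equation}\label{eq:tilt}
J_z(\xi)=J_0(\xi)-2z^\top W\Phi(\xi)+|z|_W^2 .
\end{equation}

Assume (iii). The function $-z^\top W\Phi$ is the pointwise limit of $(J_{sz}-s^2|z|_W^2)/(2s)$ as $s\to\infty$, so it is quasiconvex for every $z$. By separation, $\Phi$ maps each segment $[\xi',\xi'']$ into $[\Phi(\xi'),\Phi(\xi'')]$. If $\xi'$ and $\xi''$ have different initial states, the first block of $\Phi$ shows that the coefficient of a convex combination is preserved. By continuity this holds on every segment, which is (i).

From now on assume (iv) or (vi).

{\em Step 1: a consequence of (vi).} Let $E(p):=\min\{J_0(\xi):\Phi(\xi)=p\}$, with $E=+\infty$ outside the range of $\Phi$. This function is lower semicontinuous and $E(p)\ge|p|_W^2$, so its conjugate $E^*$ is finite. By \eqref{eq:tilt}, $\Phi(\xi(z))$ is a subgradient of $E^*$ at $2Wz$. A finite convex function with a continuous selection of subgradients is differentiable.

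At a point $p$ in the relative interior of its domain, $E^{**}$ has a subgradient $2Wz$. Hence $p=\nabla E^*(2Wz)=\Phi(\xi(z))$ and
\[
E(p)\le J_0(\xi(z))=2z^\top Wp-E^*(2Wz)\le E^{**}(p).
\]
Any other point of the domain can be approached along a segment from the relative interior, so the inequality extends by lower semicontinuity of $E$ and convexity of $E^{**}$. Thus $E=E^{**}$ is convex.

{\em Step 2: the outputs that do not involve $\hat w$.} Let $H:=h$ if $\omega<\infty$, and $H:=(h,h\circ f,\ldots,h\circ f^{N-1})$ if $\omega=\infty$. We claim that $H$ is affine. Under (vi), its graph is a linear image of the convex domain of $E$, which proves the claim.

Under (iv), let $\xi,\xi'$ have initial states $x,x'$ and zero disturbances. For an arbitrary vector $\lambda$, define $z$ by $W(z-\Phi(\xi))=(-DH(x)^\top\lambda,\lambda,0,\ldots,0)$, without the zeros if $\omega=\infty$. Then $\xi$ is stationary, and therefore
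\[
0\le J_z(\xi')-J_z(\xi)=|\Phi(\xi')-\Phi(\xi)|_W^2-2\lambda^\top\big(H(x')-H(x)-DH(x)(x'-x)\big).
\]
Since $\lambda$ is arbitrary, $H$ is affine. This proves (i) if $\omega=\infty$.

{\em Step 3: induction for $\omega<\infty$.} Let $1\le k\le N-1$. Suppose that there are matrices $C_0,\ldots,C_{k-1}$ such that $h(x)-C_0x$ and $C_jf(x)-C_{j+1}x$, $j\le k-2$, are constant. Then
\begin{equation}\label{eq:yk}
h(\hat x_k)=C_{k-1}f(\hat x_0)+\sum_{j=0}^{k-1}C_{k-1-j}\hat w_j+\mathrm{const}.
\end{equation}
Fix $x',x''$ with midpoint $x$, and $\lambda\in\R^m$. Define $\xi$ by $\hat x_0=x$, $\hat w_j=C_{k-1-j}^\top\lambda/\omega_j$ for $j<k$, and $\hat w_j=0$ otherwise. Obtain $\xi'$ from $\xi$ by replacing $(x,\hat w_0)$ with $(x',\hat w_0+f(x)-f(x'))$, and obtain $\xi''$ likewise. The three trajectories agree from time $1$ on and $h$ is affine, so $2\Phi(\xi)=\Phi(\xi')+\Phi(\xi'')$. We claim that
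\begin{equation}\label{eq:mid}
J_0(\xi')+J_0(\xi'')-2J_0(\xi)\ge0 .
\end{equation}

Under (vi), \eqref{eq:yk} shows that $\xi$ minimizes $\sum_j\omega_j|\hat w_j|^2$ among the trajectories with the same $\hat x_0$ and $h(\hat x_k)$. Hence $J_0(\xi)=E(\Phi(\xi))$, and \eqref{eq:mid} follows from Step 1. Under (iv), take
\[
\bar x=x-\frac{Df(x)^\top C_{k-1}^\top\lambda}{\mu\eta^N},\qquad y_k=h(\hat x_k)+\frac{\lambda}{\nu_k},\qquad y_i=h(\hat x_i)\quad(i\ne k).
\]
By \eqref{eq:yk}, $\xi$ is stationary for these data. Thus $J_z(\xi')+J_z(\xi'')\ge2J_z(\xi)$, which is \eqref{eq:mid} by \eqref{eq:tilt}.

The left side of \eqref{eq:mid} equals $2\lambda^\top C_{k-1}(2f(x)-f(x')-f(x''))$ plus a term independent of $\lambda$. Hence the continuous map $C_{k-1}f$ preserves midpoints and is affine. We call its linear part $C_k$. By induction and \eqref{eq:yk}, (i) holds.

Finally, assume (i) and $N>n$. For finite or infinite $\omega$, we have matrices $C_0,\ldots,C_{N-1}$ such that $h(x)-C_0x$ and $C_jf(x)-C_{j+1}x$ are constant. Let $O_k$ be the span of the rows of $C_0,\ldots,C_{k-1}$, with $O_0=\{0\}$. Then $O_{k+1}=O_k$ for some $k\le n$, and any $T$ whose rows span $O_k$ satisfies Definition \ref{def:affine}. Conversely, Definition \ref{def:affine} gives $T\hat x_{i+1}=AT\hat x_i+b+T\hat w_i$, hence (i). \qed

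\begin{remark}
Property (iv) is invariant under diffeomorphisms of the decision variable. Thus, if (i) fails, no such change of variables makes all the costs convex, even if it depends on the data. This includes the use of $\hat x_0^N$ as decision variable. The theorem does not cover bounded sets of data and decision variables, on which weak nonlinearities can preserve convexity.
\end{remark}

\section{Moving-horizon Estimation with Few Local Minima}
\label{sec:few}

A nonconvex cost can still be free of nonglobal local minima (see Section \ref{sec:ex:few}). We show that this also requires linearity, but in a space of functions of the state.

\begin{definition}\label{def:rank}
{\em The immersion dimension $d$ of \eqref{eq:sys} is the least integer for which there are a map $\psi:\R^n\to\R^d$, matrices $A,C$, and vectors $b,c$ such that
\[
\psi(f(x))=A\psi(x)+b,\qquad h(x)=C\psi(x)+c\qquad\text{for all }x .
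\]
If there is no such integer, $d:=\infty$.}
\end{definition}

Let $\mathcal H_N$ be the span of the constant function $1$ and the components of $h\circ f^i$, $0\le i<N$. If $\mathcal H_{k+1}=\mathcal H_k$, this space is invariant under composition with $f$. A basis $(1,\psi)$ of it then gives an immersion, so $d\le\dim\mathcal H_k-1$. Until this happens, the dimension increases at each step. Hence
\begin{equation}\label{eq:dim}
\dim\mathcal H_N\ge1+(N\wedge d).
\end{equation}

\begin{theorem}\label{th:immersion}
{\em Let $f,h$ be $C^2$. Fix $\mu,\nu>0$ and $\eta\in(0,1]$, and put $\kappa:=(n+1)(n+2)/2$.
\begin{itemize}
\item[(a)] For $\omega=\infty$ and each $N$, there is a nonempty open set of data for which $J_z$ has at least
\[
1+\big\lfloor (N\wedge d)/\kappa\big\rfloor
\]
nondegenerate local minimizers with distinct values. For each such $z$ and all sufficiently large finite $\omega$, there are at least as many local minimizers with distinct values.
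\item[(b)] Let $\omega=\infty$. If, for one $N\ge\kappa$ and all $z$, every local minimizer is global, then $d\le n(n+3)/2$.
\item[(c)] Let $\omega=\infty$, and let $f,h$ be polynomial or, more generally, definable in an o-minimal expansion of the real field. The number of nondegenerate local minimizers is bounded uniformly in $N$ and $z$ if and only if $d<\infty$.
\end{itemize}}
\end{theorem}

\pf Let $\omega=\infty$. For $z=\Phi(p_1)$, the point $p_1$ is a minimizer with Hessian at least $2\mu\eta^NI$. Suppose now that some $J_z$ has nondegenerate local minimizers $p_1,\ldots,p_k$ with distinct values, where $k\kappa\le N\wedge d$. We construct one more.

The vanishing of the value, gradient, and Hessian of a function at a point amounts to $\kappa$ linear conditions. By \eqref{eq:dim}, some nonzero $g\in\mathcal H_N$ satisfies them at all of $p_1,\ldots,p_k$. After a change of sign, $g(q)<0$ at some point $q$. For large $s$, the value of $J_z+sg$ at $q$ is below its values at all the $p_j$, while the values, gradients, and Hessians at the $p_j$ are unchanged. By \eqref{eq:tilt}, $J_z+sg$ differs by a constant from a cost $J_{z'}$ with different measurements.

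Adding $u$ to the prediction in $z'$ subtracts $2\mu\eta^Nu$ from the gradient. By Sard's theorem for the $C^1$ map $\nabla J_{z'}:\R^n\to\R^n$, for almost every $u$ the Hessian is nonsingular at all stationary points. For small $u$, the implicit function theorem preserves the $k$ minimizers, and their values remain distinct and above the value at $q$. A global minimizer is then a further nondegenerate local minimizer with a smaller value. This completes the induction. The resulting property is open in $z$ by the implicit function theorem.

For finite $\omega$, take disjoint closed balls $U_j$ centered at the $p_j$, with $p_j$ the unique minimizer on $U_j$. A minimizer of \eqref{eq:cost} over $U_j\times\R^{nN}$ costs no more than $(p_j,0)$. As $\omega\to\infty$, its disturbances therefore tend to zero, it converges to $(p_j,0)$, and its value converges to the value at $p_j$. For large $\omega$ it is an interior point. This proves (a).

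Statement (b) and the necessity in (c) follow from (a). If $d<\infty$, all the $\mathcal H_N$ lie in the span of $1$ and the components of $\psi$. Their union $\mathcal H$ is thus a finite-dimensional space of definable functions. Every cost lies in the span of $|x|^2$, the coordinates, and the products of two elements of $\mathcal H$. The sets of stationary points therefore belong to one definable family. In such a family the number of connected components is uniformly bounded \cite[Chapter 3]{vdD98}, and each nondegenerate minimizer is a component. \qed

\section{Moving-horizon Estimation with Exponentially Many Local Minima}
\label{sec:many}

Define the distance between orbit segments and its closed balls by
\[
\rho_N(x,x'):=\max_{0\le i\le N}|f^i(x)-f^i(x')|,\qquad B_N(x,s):=\{x'\in\R^n:\rho_N(x,x')\le s\}.
\]
The following assumption is in force throughout this section.

\begin{assumption}\label{ass:det}
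{\em The maps $f,h$ are $C^3$, and $\X\subset\R^n$ is a nonempty compact set with $f(\X)\subseteq\X$. There is $c_0\ge1$ such that
\begin{equation}\label{eq:det}
|f^k(x')-f^k(x)|^2\le c_0\Big(|x'-x|^2+\sum_{i=0}^{k-1}|h(f^i(x'))-h(f^i(x))|^2\Big)
\end{equation}
for all $k\ge1$, $x\in\X$, and $x'\in B_k(x,1)$.}
\end{assumption}

Every i-UEIOSS system \cite[Definition 3]{Ale25} satisfies \eqref{eq:det}: set the noises to zero and bound the discount factors by one. The set $\X$ is not a constraint of the optimization.

The topological entropy of $f$ on $\X$ is $\ent(\X):=\sup_{s>0}\limsup_N N^{-1}\log r_N(s)$, where $r_N(s)$ is the least number of balls $B_N(x,s)$, $x\in\X$, that cover $\X$. It is finite because $f$ is Lipschitz on $\X$. By the variational principle \cite{Wal82}, it is the supremum of the Kolmogorov--Sinai entropies $\ent(\theta)$ of the ergodic invariant probability measures $\theta$ on $\X$. Such a measure is {\em hyperbolic} if none of its Lyapunov exponents is zero.

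\begin{definition}\label{def:count}
{\em Let $\omega=\infty$ and $\varepsilon>0$. Then $M_N^\varepsilon(z)$ is the largest cardinality of a set of local minimizers of $J_z$ such that each lies within $\rho_N$-distance $\varepsilon$ of $\X$ and, on every continuous path joining two of them, say $p$ and $p'$, the cost reaches $\max(J_z(p),J_z(p'))+e^{-\varepsilon N}$.}
\end{definition}

For $\omega=\infty$, the vector $\Phi(x^\circ)$ consists of an exact prediction and the noise-free outputs from the initial state $x^\circ$. For any $\omega$, we call this vector the {\em exact data} of $x^\circ$.

\begin{theorem}\label{th:entropy}
{\em Let Assumption \ref{ass:det} hold, let $\omega=\infty$, and fix $\mu,\nu>0$. Let $\eta=1$ or, more generally, $\eta=\eta_N\in(0,1]$ with $\inf_N\eta_N^N>0$.
\begin{itemize}
\item[(a)] Let $z$ be the exact data of any $x^\circ\in\X$, plus independent centered Gaussian errors of variance $\sigma^2>0$ in all components. For every $\varepsilon>0$,
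\[
\liminf_{N\to\infty}\frac1N\log\mathbb E\,M_N^\varepsilon(z)\ \ge\ \ent(\X)-\frac{(\operatorname{diam}h(\X))^2}{2\sigma^2}.
\]
\item[(b)] If $f$ is $C^\infty$, then
\begin{equation}\label{eq:formula}
\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \frac1N\log\sup_{|z|\le N}M_N^\varepsilon(z)\ =\ \ent(\X),
\end{equation}
and the same holds with $\liminf$ in place of $\limsup$.
\item[(c)] Let $\theta$ be a hyperbolic ergodic measure on $\X$. For $\theta$-almost every $x^\circ$ and every $\varepsilon>0$,
\[
\liminf_{N\to\infty}\frac1N\log M_N^\varepsilon(\Phi(x^\circ))\ \ge\ \ent(\theta).
\]
\end{itemize}}
\end{theorem}

The idea is as follows. Near a typical orbit segment, the image of $\Phi$ lies very close to an affine space whose dimension does not depend on $N$. The cost has a local minimum there whenever the residual is almost orthogonal to that space. This imposes only a bounded number of conditions on the data, so the same data can meet them for exponentially many orbits. We need three lemmas. The first supplies the orbits.

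\begin{lemma}\label{lem:count}
{\em For each ergodic $\theta$ and $\gamma>0$ there is $s>0$ with the following property. Let $G_N$ be Borel sets such that almost every point lies in $G_N$ for all large $N$, and let $\mathcal P_N$ be finite Borel partitions of $\X$. For almost every $x^\circ$ and all large $N$, the element of $\mathcal P_N$ that contains $x^\circ$ contains at least
\[
e^{N(\ent(\theta)-\gamma)}\big/\big(N^2\,\#\mathcal P_N\big)
\]
points of $G_N$ at mutual $\rho_N$-distance larger than $s$.}
\end{lemma}

\pf The Brin--Katok theorem \cite{BK83} states that $\liminf_N-N^{-1}\log\theta(B_N(x,s))$ tends to $\ent(\theta)$ as $s\to0$, for almost every $x$. For fixed $s$, this lower limit does not increase along orbits, since $B_{N+1}(x,s)\subseteq f^{-1}(B_N(f(x),s))$. By ergodicity it is almost everywhere constant. Hence there is $s$ such that
\begin{equation}\label{eq:BK}
\theta(B_N(x,s))\le e^{-N(\ent(\theta)-\gamma)}
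\end{equation}
for almost every $x$ and all large $N$.

Let $G_N'$ consist of the points of $G_N$ that satisfy \eqref{eq:BK}. The sets $P\cap G_N'$, $P\in\mathcal P_N$, of measure below $1/(N^2\#\mathcal P_N)$ have total measure at most $N^{-2}$. By the Borel--Cantelli lemma, almost every $x^\circ$ eventually lies in a set $P\cap G_N'$ of at least that measure. A maximal subset of it with mutual distances larger than $s$ covers it by balls that satisfy \eqref{eq:BK}. \qed

Next we describe the dynamics near an orbit $x_i:=f^i(x)$. Let $A_i:=Df(x_i)$. A {\em splitting} is a sequence of projections $P_i$ such that $P_{i+1}A_i=A_iP_i$ and $A_i$ maps $\ker P_i$ bijectively onto $\ker P_{i+1}$. Its Green matrices are
\[
\Gamma(i,j):=\begin{cases}A_{i-1}\cdots A_jP_j,& i\ge j,\\ -\big(A_{j-1}\cdots A_i|_{\ker P_i}\big)^{-1}(I-P_j),& i<j.\end{cases}
\]
They satisfy
\begin{equation}\label{eq:green}
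\Gamma(i,j)=\Gamma(i,j+1)A_j+\mathbf 1_{i=j}\,I .
\end{equation}
Put $\Gamma^*(i):=\mathbf 1_{i=N}I-\Gamma(i,N)$. By \eqref{eq:green} and telescoping, every sequence $e_0^N$ satisfies
\begin{equation}\label{eq:voc}
e_i=\Gamma(i,0)e_0+\Gamma^*(i)e_N+\sum_{j=0}^{N-1}\Gamma(i,j+1)(e_{j+1}-A_je_j),\qquad 0\le i\le N .
\end{equation}
For $\gamma>0$ and $\chi\ge0$, call $x\in\X$ {\em $(N,\gamma,\chi)$-regular} if there are matrices $\Gamma(i,j)$, $0\le i,j\le N$, that satisfy \eqref{eq:green} for $j<N$ and $|\Gamma(i,j)|\le e^{\gamma N-\chi|i-j|}$. These points form a closed set.

\begin{lemma}\label{lem:regular}
{\em Let $\theta$ be ergodic and $\gamma>0$. Almost every $x$ is $(N,\gamma,0)$-regular for all large $N$. If $\theta$ is hyperbolic, $0$ can be replaced by some $\chi>0$ that depends only on $\theta$.}
\end{lemma}

\pf Extend $\theta$ to the ergodic stationary measure on two-sided orbits. We use the Oseledets theorem \cite{Ose68} in the form that allows singular matrices \cite{FLQ10}. It gives almost surely a stationary splitting with two properties. Forward products on the range of $P_j$ have the largest nonpositive exponent as their growth rate. Backward products on $\ker P_j$ decay at the rate of the smallest positive exponent.\footnote{The backward rate follows from the invertible theorem applied to $\ker P_j$. On this bundle the logarithm of the absolute determinant is bounded above and has a finite ergodic average. It is therefore integrable, and so is the logarithm of the norm of the inverse.} Hence
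\[
\Lambda_j:=1+\sup_{i\in\mathbb Z}|\Gamma(i,j)|\,e^{\chi'|i-j|}
\]
is finite for $\chi'=-\gamma/2$. If $\theta$ is hyperbolic, it is also finite for any $\chi'=\chi>0$ smaller than the moduli of all the exponents.

The sequence $\Lambda_j$ is stationary, and \eqref{eq:green} gives $\Lambda_j\le L'\Lambda_{j+1}$ for a constant $L'>1$. Choose $\bar\Lambda$ such that $\Lambda_0\le\bar\Lambda$ with positive probability. By Birkhoff's theorem, the first $j'\ge j$ with $\Lambda_{j'}\le\bar\Lambda$ satisfies $j'-j=o(j)$. Thus $\max_{0\le j\le N}\log\Lambda_j=o(N)$, which proves both statements. \qed

\begin{lemma}\label{lem:local}
{\em Fix $\gamma>0$ and $\chi\ge0$. Put $K:=e^{\gamma N}$, $\delta:=K^{-5}$, and $D:=2n^2+3n$. For all large $N$ and each $(N,\gamma,\chi)$-regular $x$, there is a subspace $\mathcal E_x$ of dimension at most $D$ such that every $x'\in B_N(x,\delta)$ satisfies
\begin{align}
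|f^i(x')-f^i(x)|&\le6K\delta\,e^{-\chi\min(i,N-i)},\qquad 0\le i\le N,\label{eq:decay}\\
\operatorname{dist}\big(\Phi(x')-\Phi(x),\mathcal E_x\big)&\le K^3\delta^3 .\label{eq:flat}
\end{align}}
\end{lemma}

\pf The implied constants below are independent of $N$, $x$, and $x'$. Put $e_i:=f^i(x')-x_i$, $u_i:=\Gamma(i,0)e_0+\Gamma^*(i)e_N$, and $\tau_i:=e^{-\chi\min(i,N-i)}$. We have
\[
|u_i|\le3K\delta\tau_i,\qquad |e_{j+1}-A_je_j|=O(\delta|e_j|),\qquad e^{-\chi|i-j-1|}\tau_j\le e^\chi\tau_i .
\]
By \eqref{eq:voc}, the number $S:=\max_i|e_i|/\tau_i$ satisfies $S\le3K\delta+O(NK\delta)S$. Since $NK\delta\to0$, \eqref{eq:decay} follows.

Formula \eqref{eq:voc} also gives $e_i=u_i+O(NK\delta^2)$, so $|u_i|\le2\delta$. By Taylor's formula,
\begin{align*}
e_i&=u_i+\tfrac12\sum_{j<N}\Gamma(i,j+1)D^2f(x_j)[u_j,u_j]+O(N^2K^2\delta^3),\\
h(x_i+e_i)-h(x_i)&=Dh(x_i)e_i+\tfrac12D^2h(x_i)[u_i,u_i]+O(NK\delta^3).
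\end{align*}
The $u_i$ are linear in $(e_0,e_N)\in\R^{2n}$. Hence, up to an error of norm $O(N^{5/2}K^2\delta^3)$, the vector $\Phi(x')-\Phi(x)$ is a polynomial in $(e_0,e_N)$ of degree at most two without constant term. Its $D$ coefficient vectors do not depend on $x'$, and we let $\mathcal E_x$ be their span. \qed

\noindent{\em Proof of Theorem \ref{th:entropy}}. The diagonal entries of $W$ are bounded above and away from zero, uniformly in $N$. By \eqref{eq:det}, there is $a>0$ such that $|\Phi(x')-\Phi(x)|_W^2\ge2a\rho_N(x,x')^2$ for $x\in\X$ and $x'\in B_N(x,1)$.

Take $0<\gamma<\varepsilon/10$, and let $K,\delta$ be as in Lemma \ref{lem:local}. Call $x\in\X$ a {\em trap} for $z$ if
\begin{equation}\label{eq:trap}
\big|(z-\Phi(x))^\top W(\Phi(x')-\Phi(x))\big|\le a\delta^2/2\qquad\text{for all }x'\in B_N(x,\delta).
\end{equation}
For a trap, expanding the square gives $J_z(x')\ge J_z(x)+a\delta^2$ whenever $\rho_N(x,x')=\delta$. A minimizer $p$ of $J_z$ over the compact set $B_N(x,\delta)$ is thus an interior point, and the cost reaches $J_z(p)+a\delta^2$ on every path from $p$ that leaves this set. For fixed $s>0$ and large $N$, we have $2\delta<s$, $\delta\le\varepsilon$, and $a\delta^2\ge e^{-\varepsilon N}$. Consequently, $M_N^\varepsilon(z)$ is at least the cardinality of any set of traps at mutual $\rho_N$-distance larger than $s$.

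(a) Let $\theta$ be ergodic. Lemmas \ref{lem:count} and \ref{lem:regular}, with the trivial partition, give at least $N^{-2}e^{N(\ent(\theta)-\gamma)}$ points that are $(N,\gamma,0)$-regular and at mutual distance larger than $s$. Let $x$ be one of them. Put $r:=z-\Phi(x)$, and let $\Pi$ be the orthogonal projection onto $W\mathcal E_x$. Consider the event
\begin{equation}\label{eq:event}
|\Pi r|\le K^{-6},\qquad |(I-\Pi)r|\le N/2 .
\end{equation}
We have $|\Phi(x')-\Phi(x)|=O(\sqrt N\delta)$ on $B_N(x,\delta)$. On the event \eqref{eq:event}, inequality \eqref{eq:flat} therefore bounds the left side of \eqref{eq:trap} by
\[
O\big(K^{-6}\sqrt N\delta+NK^3\delta^3\big)=o(\delta^2).
\]
For large $N$, \eqref{eq:event} thus implies that $x$ is a trap. It also implies $|z|\le N$, since $|\Phi(x)|=O(\sqrt N)$.

Let $\Delta:=\operatorname{diam}h(\X)$. The vector $r$ is Gaussian with covariance $\sigma^2I$, and its mean has squared norm at most $N\Delta^2+O(1)$. The two conditions in \eqref{eq:event} are independent. The second has probability tending to one, because $\mathbb E|r|^2=O(N)$. Integrating the Gaussian density over a ball of dimension at most $D$ shows that the first has probability at least
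\[
K^{-6D}\exp\big(-N\Delta^2/(2\sigma^2)-O(\sqrt N)\big).
\]
These bounds are uniform in $x$. Summing over the selected points gives
\begin{equation}\label{eq:annealed}
\liminf_{N\to\infty}\frac1N\log\mathbb E\big[M_N^\varepsilon(z)\mathbf 1_{|z|\le N}\big]\ge\ent(\theta)-(1+6D)\gamma-\frac{\Delta^2}{2\sigma^2}.
\end{equation}
Letting $\gamma\to0$ and taking the supremum over $\theta$ proves (a).

(b) The supremum in \eqref{eq:formula} is at least the expectation in \eqref{eq:annealed}, for every $\sigma$. Letting $\sigma\to\infty$ shows that its lower growth rate is at least $\ent(\X)$, for every $\varepsilon>0$.

For the upper bound we use the Yomdin--Gromov reparametrization theorem \cite{Yom87,Gro87,Buz97}: for a $C^\infty$ map $f$ of a compact $n$-dimensional Riemannian manifold and any $\gamma>0$, there are $s\in(0,1]$ and $C$ such that each $B_N(x,s)$ is covered by the images of at most $Ce^{\gamma N}$ maps $\phi$ defined on $[0,1]^n$, with $f^i\circ\phi$ being $1$-Lipschitz for $0\le i\le N$. Only the values of $f$ within distance $2$ of $\X$ are used below, so we may regard $f$ as a map of a large flat torus.

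Let $\varepsilon\le s/2$ and $|z|\le N$. For large $N$, the set $\X$ is covered by at most $e^{N(\ent(\X)+\gamma)}$ balls $B_N(x,s/2)$. The concentric balls of radius $s$ contain all the minimizers counted by $M_N^\varepsilon(z)$. Cover each of them by maps $\phi$ as above, and divide $[0,1]^n$ into $O(e^{2n\varepsilon N})$ cubes of diameter at most $e^{-2\varepsilon N}$.

Suppose that the image of a small cube contains a counted minimizer. The orbits from this image stay within distance $2$ of $\X$ up to time $N$, so $J_z$ varies on it by $O(N^{3/2}e^{-2\varepsilon N})$. This is less than $e^{-\varepsilon N}$ for large $N$. The image is path connected, so it contains no other counted minimizer. The upper growth rate is thus at most $\ent(\X)+2\gamma+2n\varepsilon$. Letting $\varepsilon\to0$ and then $\gamma\to0$ proves (b).

(c) Let $\chi>0$ be given by Lemma \ref{lem:regular}, and let $L\ge3$ be a Lipschitz constant of $f$ on $\X$. Fix $\beta\in(0,1/4)$, put $\ell:=\lceil\beta N\rceil$, and require in addition $6\gamma<\beta(1\wedge\chi)$. Divide $\X$ into $O(L^{2n\ell})$ cells of diameter at most $L^{-2\ell}$. Let $\mathcal P_N$ classify a point $x$ by the cells that contain $x$ and $f^{N-\ell}(x)$, so that $\#\mathcal P_N=O(L^{4n\ell})$.

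If $x$ and $x^\circ$ are in the same class, their orbits are within $L^{-\ell}$ of each other for $0\le i\le\ell$ and for $N-\ell\le i\le N$. At the other times their distance is bounded, and \eqref{eq:decay} applies if $x$ is $(N,\gamma,\chi)$-regular. For $z=\Phi(x^\circ)$, the left side of \eqref{eq:trap} is then
\[
O\big(N\delta(L^{-\ell}+Ke^{-\chi\ell})\big)=o(\delta^2).
\]
Hence, for large $N$, every regular point in the class of $x^\circ$ is a trap. By Lemma \ref{lem:count}, the lower growth rate is at least $\ent(\theta)-\gamma-4n\beta\log L$ for almost every $x^\circ$. Letting $\beta$ and $\gamma$ tend to zero along a sequence proves (c) for all $\varepsilon$ at once. \qed

So far in this section the disturbances have not been estimated. One might hope that estimating them and discounting old data removes the minima. We now show that, under uniform hyperbolicity, a fixed small amount of both does not.

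\begin{definition}\label{def:hyp}
{\em The set $\X$ is uniformly hyperbolic with rate $\chi>0$ if there is $\Lambda\ge1$ such that each orbit in $\X$ has a splitting with $|\Gamma(i,j)|\le\Lambda e^{-\chi|i-j|}$ for all $i,j\ge0$.}
\end{definition}

Horseshoes and expanding repellers are standard examples.

\begin{theorem}\label{th:full}
{\em Let Assumption \ref{ass:det} hold with $\X$ uniformly hyperbolic with rate $\chi$. Fix an ergodic measure $\theta$ on $\X$ and $\mu,\nu,\gamma>0$. There is $\bar\omega$, independent of $N$, such that the following holds for all $\omega\in[\bar\omega,\infty)$ and $\eta\in[e^{-\chi/4},1]$. For $\theta$-almost every $x^\circ$ and all large $N$, the cost \eqref{eq:cost} with the exact data of $x^\circ$ has at least $e^{N(\ent(\theta)-2\gamma)}$ local minimizers. If $f$ is injective, they give pairwise distinct estimates $\hat x_N$.}
\end{theorem}

\pf The implied constants are independent of $N,\omega,\eta$, of the orbits, and of a small number $\delta>0$ to be chosen. Fix an integer $\ell$ with $e^{-\chi\ell/4}\le\delta^2$, and let $N>2\ell$. Let $x\in\X$ be such that its orbit satisfies
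\begin{equation}\label{eq:ends}
|x_i-f^i(x^\circ)|\le\delta^2\qquad\text{for }0\le i\le\ell\text{ and }N-\ell\le i\le N .
\end{equation}
We construct a local minimizer close to this orbit, using $e_i:=\hat x_i-x_i$, $0\le i\le N$, as decision variables.

{\em Step 1: a box.} Put $p:=P_0e_0$, $q:=(I-P_N)e_N$, and $\Psi(e):=(p,q,\hat w_0^{N-1})$. With $p$ in the range of $P_0$ and $q\in\ker P_N$, the map $\Psi$ acts between spaces of the same dimension. Consider the nonempty compact set
\[
\mathcal B:=\big\{e:\ \max_i|e_i|\le(2\Lambda+2)\delta,\ \ |p|\le\delta,\ \ |q|\le\delta,\ \ \max_j|\hat w_j|\le\delta^2\big\}.
\]
Since $e_{j+1}-A_je_j=\hat w_j+O(|e_j|^2)$, formula \eqref{eq:voc} gives
\begin{equation}\label{eq:shape}
e_i=\Gamma(i,0)p+\Gamma^*(i)q+O(\delta^2)\qquad\text{on }\mathcal B .
\end{equation}
For small $\delta$, the first constraint in $\mathcal B$ is therefore never active.

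{\em Step 2: coordinate directions.} Let $e\in\mathcal B$ and $D\Psi(e)\zeta=(p',q',b_0^{N-1})$. Then $\zeta_{j+1}-A_j\zeta_j=b_j+O(\delta|\zeta_j|)$. If $(p',q',b)=0$, formula \eqref{eq:voc} gives $\max_i|\zeta_i|=O(\delta)\max_i|\zeta_i|$, so $\zeta=0$ for small $\delta$. Thus $\Psi$ is a local diffeomorphism at $e$.

Choose $\zeta$ so that $D\Psi(e)\zeta$ agrees with $\Psi(e)$ in one block, namely $p$, $q$, or $\hat w_j$, and vanishes in the others. Let $\alpha$ be the norm of that block. In the three cases put, respectively,
\[
k:=0,\ \ u_i:=\Gamma(i,0)p;\qquad k:=N,\ \ u_i:=\Gamma^*(i)q;\qquad k:=j,\ \ u_i:=\Gamma(i,j+1)\hat w_j .
\]
We have $\sum_le^{-\chi|i-l-1|}e^{-\chi|l-k|/2}=O(e^{-\chi|i-k|/2})$. Applying \eqref{eq:voc} in the norm $\max_ie^{\chi|i-k|/2}|\zeta_i|$ and absorbing the $O(\delta)$ term, we obtain
\begin{equation}\label{eq:dir}
|\zeta_i|=O\big(\alpha e^{-\chi|i-k|/2}\big),\qquad|\zeta_i-u_i|=O\big(\delta\alpha e^{-\chi|i-k|/2}\big).
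\end{equation}

{\em Step 3: the cost increases outward on each face.} Let $S:=DJ_z(e)\zeta/(2\eta^{N-k})$. After this normalization, the weight of the output at time $i$ is $\nu\eta^{k-1-i}=O(e^{\chi|i-k|/4})$, and that of the prediction is $\mu\eta^k$. All residuals are bounded on $\mathcal B$.

If the chosen block is $\hat w_j$ and $|\hat w_j|=\delta^2$, then \eqref{eq:dir} gives $S\ge\omega\delta^4-O(\delta^2)$. This is positive for $\omega\ge\bar\omega$, where $\bar\omega$ is a large multiple of $\delta^{-2}$.

Now let the block be $p$ or $q$, with $\alpha=\delta$. The terms of $S$ at times $|i-k|>\ell$ add up to $O(\delta e^{-\chi\ell/4})=O(\delta^3)$. For $|i-k|\le\ell$, \eqref{eq:ends} and \eqref{eq:shape} give $\hat x_i-f^i(x^\circ)=u_i+O(\delta^2)$. Together with \eqref{eq:dir}, this yields
\[
S=\mathbf 1_{k=0}\,\mu|u_0|^2+\nu\sum_{\substack{0\le i<N\\|i-k|\le\ell}}\eta^{k-1-i}|Dh(x_i)u_i|^2+O(\delta^3).
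\]
For $k=0$ we have $u_0=p$, so $S\ge\mu\delta^2-O(\delta^3)$.

For $k=N$ we have $u_N=q$ and $u_{i+1}=A_iu_i$. Fix $\ell_0\ge1$ with $c_0\Lambda^2e^{-2\chi\ell_0}\le1/2$. For small $\delta$, we have $\ell_0\le\ell$. Linearizing \eqref{eq:det} at $x_{N-\ell_0}$ in the direction $u_{N-\ell_0}$ gives
\[
\delta^2=|u_N|^2\le\frac{\delta^2}{2}+c_0\sum_{i=N-\ell_0}^{N-1}|Dh(x_i)u_i|^2 .
\]
Hence $S\ge\nu e^{-\chi\ell_0/4}\delta^2/(2c_0)-O(\delta^3)$. In both cases $S>0$ for small $\delta$.

Thus, if a constraint on $p$, $q$, or $\hat w_j$ is active, shrinking that block while keeping the others fixed decreases the cost within $\mathcal B$. A minimizer over $\mathcal B$ is therefore an interior point, hence a local minimizer of $J_z$.

{\em Step 4: counting.} Take $s$ from Lemma \ref{lem:count}, and require also $(4\Lambda+4)\delta<s$. Let $L\ge1$ be a Lipschitz constant of $f$ on $\X$. Classify $x$ by the cells of diameter at most $\delta^2L^{-\ell}$ that contain $x$ and $f^{N-\ell}(x)$. The number of classes is bounded in $N$, and all points in the class of $x^\circ$ satisfy \eqref{eq:ends}. Lemma \ref{lem:count}, with $G_N=\X$, gives the required number of such points at mutual distance larger than $s$. The corresponding minimizers are distinct.

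Finally, stationarity with respect to $\hat x_1^N$ gives $\hat w_{N-1}=0$ and
\[
\omega_{i-1}\hat w_{i-1}=\omega_iDf(\hat x_i)^\top\hat w_i+\nu_iDh(\hat x_i)^\top(y_i-h(\hat x_i)),\qquad1\le i<N .
\]
If $f$ is injective, these equations and $f(\hat x_i)=\hat x_{i+1}-\hat w_i$ determine the whole trajectory backward from $\hat x_N$. Distinct stationary points thus have distinct terminal states. \qed

\begin{remark}
Consider an injective $C^3$ i-UEIOSS system with a horseshoe. The i-UEIOSS inequality remains valid when its discount factor is increased. Hence Theorem \ref{th:full} applies to tunings that meet all the conditions on $\mu,\nu,\omega,\eta,N$ in \cite[Theorem 3]{Ale25}. With exact data, the error bound of that theorem at time $N$ reduces to its offset, which can be chosen arbitrarily small. The wrong local minimizers above, however, pass every gradient test. For every such system, convexity therefore cannot be omitted when the error bound is deduced from the test. This does not say that a particular warm-started solver reaches these minimizers.
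\end{remark}

\section{Case Studies}
\label{sec:cases}

\subsection{The Examples of \cite{Ale25}}

The first example of \cite{Ale25} has state space $\R^3$ and $h(x)=x_1+x_3^2$, where subscripts now denote components. Its cost is already nonconvex for a window of length one. The second derivative with respect to the third state component at the origin is $2\mu\eta-4\nu y_0$. For the tuning $\mu=2$, $\nu=70/3$, $\eta=7/16$ used there, it is negative whenever $y_0>3/160$. The noise-free run reported there has $y_0=6$.

The second example has a noise-free output sequence equal to $(t+1)^{-1/2}$. If $d$ were finite, this sequence would satisfy a linear recurrence with constant coefficients. A solution of such a recurrence that tends to zero does so exponentially, so $d=\infty$. By Theorem \ref{th:immersion}, the unconstrained least-squares cost of the nominal model, with $\omega=\infty$, has at least $1+\lfloor N/6\rfloor$ local minimizers for some data.

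\subsection{One Minimum and Linearly Many Minima}
\label{sec:ex:few}

Let $n\ge2$, $\omega=\infty$, $f(x)=Qx$ with $Q$ orthogonal, and $h(x)=(x,|x|^2)$. Then $d=n+1$, and some costs are nonconvex by Theorem \ref{th:convex}. Every cost has the form $\beta|x|^4+\alpha|x|^2-2b^\top x+\mathrm{const}$ with $\beta>0$. If $b\ne0$, a local minimizer is nonzero and locally maximizes $b^\top x$ on its sphere, so it is a positive multiple of $b$. On that ray, or everywhere if $b=0$, the cost is $\beta s^2+\alpha s-2|b|\sqrt s+\mathrm{const}$, a strictly convex function of $s=|x|^2$. All local minimizers are therefore global. Thus the immersion in Theorem \ref{th:immersion}(b) cannot be required to be linear in $x$.

Next let $f(x)=(x_1x_2,x_2)$ and $h(x)=x_1$, which describes a scalar linear plant with an unknown pole. Since $h(f^i(x))=x_1x_2^i$, we have $d=\infty$. For $\omega=\infty$, the cost is a strictly convex quadratic function of $x_1$. Eliminating $x_1$ leaves $\mu\eta^N(x_2-\bar x_2)^2-p(x_2)^2/q(x_2)+\mathrm{const}$, with polynomials $p$ and $q>0$ such that $\deg p\le N-1$ and $\deg q=2N-2$. The numerator of the derivative has degree $4N-3$. The worst-case number of local minimizers thus lies between $1+\lfloor N/6\rfloor$ and $2N-1$, and the linear order in Theorem \ref{th:immersion}(a) is optimal.

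\subsection{Exponentially Many Minima}

Let $f(x)=4x(1-x)$, $h(x)=x$, and $\X=[0,1]$. Assumption \ref{ass:det} holds because the state is measured and $f$ is Lipschitz on bounded sets. The arcsine measure is ergodic and equivalent to Lebesgue measure, and its entropy and Lyapunov exponent both equal $\log2$. For $\omega=\infty$ and $\eta=1$, the cost is a polynomial of degree $2^N$. Together with Theorem \ref{th:entropy}(c), this shows that the noise-free cost has $2^{N+o(N)}$ local minimizers for almost every initial state in $[0,1]$.

Finally, let $f(x)=(x_2,-x_1+15\sin x_2)$ and $h(x)=x_2$. The map $f$ is a globally Lipschitz diffeomorphism. The state is a Lipschitz function of the last two outputs and disturbances, so the system is i-UEIOSS. Undisturbed orbits are $x_t=(s_{t-1},s_t)$ with $s_{t+1}+s_{t-1}=15\sin s_t$. For each $b\in\{0,1\}^{\mathbb Z}$, the right side of
\[
s_t=\pi b_t+(-1)^{b_t}\arcsin\big((s_{t+1}+s_{t-1})/15\big)
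\]
is a contraction of the set of sequences with $|s_t-\pi b_t|\le\pi/6$. Its fixed points form a compact invariant set conjugate to the shift on two symbols. The set is uniformly hyperbolic by the cone criterion, since $|15\cos s_t|>12$ on it. Theorem \ref{th:full} applies with $\ent(\theta)=\log2$, although two measurements determine the state.

\section{Conclusion}
\label{sec:concl}

The local minima of the unconstrained least-squares cost reflect the dynamics. Convexity for all data at a horizon $N>n$ is equivalent to an affine output subsystem. When disturbances are not estimated, boundedly many nondegenerate minima are equivalent, for definable systems, to a finite-dimensional affine immersion. For smooth exponentially detectable systems and no discount, the worst-case growth rate of the minima counted in Definition \ref{def:count} is the topological entropy.

Theorems \ref{th:convex}, \ref{th:immersion}, and \ref{th:entropy}(b) are worst-case statements and may require large measurement errors. Theorems \ref{th:entropy}(c) and \ref{th:full} require no noise but assume hyperbolicity. Two questions remain open: whether positive entropy alone forces exponentially many minima for exact data, and how the growth rate depends on $\omega$ and $\eta$ outside the range of Theorem \ref{th:full}.

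\end{document}
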